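# Learning a Bounded-Degree Graph from a Noisy Random Walk, Even When the Walk Cannot Be Localized

Claude

*Autonomous unpublished manuscript*

**Abstract**—A path-signal marks the node of a graph that a moving agent occupies at each time point. Methods that localize such a signal in noise take the graph as input. We determine how long the noisy signal must be observed to recover the graph itself. Let the agent perform a stationary random walk on an unknown directed graph with $n$ nodes, out-degree at most $d$ and hitting times at most $Hn$, for constants $d,H\ge2$. It adds $\mu$ to Gaussian noise of variance $\sigma^2$, where $\mu$ and $\sigma$ are fixed and known. Except at two critical signal-to-noise ratios, the minimax observation time has exact order
$$n^\gamma\log n,\qquad \gamma=\min\Big\{2,\ \max\Big\{1,\ \frac{2\sigma^2\log d}{\mu^2}\Big\}\Big\}.$$
For other sensors whose likelihood ratio is positive with a finite third moment, $\gamma$ is the order at which the Rényi divergence equals $\log d$, clipped to $[1,2]$. When $1<\gamma<2$, the graph can be learned from subquadratically many time points, although on the hardest graphs the agent's current position cannot be found even if the graph is given. For large $d$ and Gaussian noise, the same exponent holds up to a small error for worst-case paths on undirected graphs, when the goal is to recover the edges used by almost all steps. The results are information-theoretic: the estimators use exhaustive search.

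## I. Introduction

Measurements from sensor fields, road networks and neural populations are naturally indexed by the nodes of a graph. Graph signal processing [2] uses the edges to separate signal from noise. In many applications the edges are not given and have to be inferred from the same measurements [3].

Yang, Chen, Maddah-Ali, Grover, Kar and Kovačević [1] study *path-signals*, in which one node is active at each time and the active nodes follow the edges of a graph. They localize the path and its destination by Viterbi decoding, and show in experiments that the graph greatly improves on treating each time point separately. Their algorithms and bounds all assume that the graph is known.

In this paper we ask what it costs to remove that assumption. The problem is circular: the graph is needed to find the agent, and the agent's steps are the only evidence about the graph. One way out is to correlate the readings of every pair of nodes at consecutive times. In $T$ time points, an edge of a bounded-degree graph is used about $T/n$ times, while the correlation fluctuates by $\sqrt T$. This method therefore needs $T$ of order $n^2\log n$ at every fixed signal-to-noise ratio (SNR). Counting graphs gives a lower bound of only $n\log n$.

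We close this gap for stationary random walks on directed graphs with out-degree at most $d$ and hitting times $O(n)$ (Theorem 1). For known Gaussian noise the answer has three regimes.

| SNR $\mu^2/\sigma^2$ | Order of the minimax observation time |
|---|---|
| above $2\log d$ | $n\log n$ |
| between $\log d$ and $2\log d$ | $n^{2\sigma^2\log d/\mu^2}\log n$ |
| below $\log d$ | $n^2\log n$ |

In the first regime, noise costs only a constant factor over the time needed to visit every node. In the last, pairwise correlation is optimal up to a constant. In the middle regime the agent can be untraceable almost all the time. On rare occasions the noise reinforces the signal for about $\log n$ steps and exposes the agent. These episodes can be recognized only with the graph in hand, but they suffice to single out the true graph among all candidates.

The proof rests on a relation between learning and destination localization. Let $\kappa$ be the probability that a sample from the Bayes filter is the agent's position. For every vertex-transitive graph of bounded degree with hitting times $O(n)$, the time needed to learn the graph has order $n\log n/\kappa$, provided $\kappa\ge(\log n)/n$ (Corollary 1).

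We then return to the setting of [1], with undirected graphs and worst-case paths. For large maximum degree and Gaussian noise, the exponents in the table remain correct up to an arbitrarily small error, if the goal is to recover the edges used by almost all steps (Theorem 5).

A related line of work assumes a known graph. Arias-Castro et al. [4] and Kim and Lamacraft [5] locate detection and recovery thresholds on trees. Agaskar and Lu [6] bound the detection exponent of a random walk and find a transition in their bound when the SNR is twice the entropy rate. Those thresholds correspond to the boundary $2\log d$ above.

Our problem is also an instance of learning a hidden Markov model. Moment methods give polynomial sample bounds [7], [8], and the correlation method above is of the type used in [9]. Lower bounds are known for two hidden states [10] and for small output alphabets [11]. Reconstruction of a graph from colours seen along a walk is studied in [12]. Estimating a structure without locating its occurrences is an established theme in cryo-electron microscopy [13], and multi-reference alignment has a transition in sample complexity [14]. To our knowledge, the rates in the first two regimes and the matching lower bounds in the last two are new.

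Several tools come from directed polymers. The order at which the Rényi divergence equals $\log d$ is the critical moment of a cascade on the $d$-ary tree [15]. The analogous moment governs polymer fluctuations on lattices [16]. Lemma 2(a) is a version of the comparison between free energy and overlap [17]. Lemma 3 uses the size-biasing idea of [18] and a random linear recursion of the kind studied in [19]. The edge tests are test martingales [20].

## II. System Model and Problem Formulation: Path-Signals on an Unknown Graph

Let $G=(V,E)$ be a strongly connected directed graph on $V=\{1,\dots,n\}$ with out-degree at most $d$. Loops are allowed, and an undirected edge counts as two directed edges. Let $P$ be the transition matrix of the walk that moves to a uniformly chosen out-neighbor, and let $\nu$ be its stationary law.

Let $t_{\rm hit}$ be the maximum over $x,z$ of the expected number of steps, at least one, needed to go from $x$ to $z$. The mean return time to $u$ is $1/\nu(u)$, so
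$$t_{\rm hit}\ge 1/\nu(u)\ \text{ for all }u,\qquad t_{\rm hit}\ge n. \tag{1}$$
Write $\mathbb G(n,d,H)$ for the class of these graphs with $t_{\rm hit}\le Hn$. For suitable $H$ it contains bounded-degree expanders and tori of fixed dimension at least three.

**Definition 1** (Noisy path-signal). The path $v_1,v_2,\dots$ is the random walk on $G$ with $v_1\sim\nu$. Given the path, the readings $y_t(v)$ are independent. They have law $F_1$ if $v=v_t$ and law $F_0$ otherwise. We call the vector $y_t$ a *frame*.

The sensor laws $F_0\ne F_1$ are fixed, known and mutually absolutely continuous. We write $L=dF_1/dF_0$ and assume $\mathbb E_0L^3<\infty$, where $\mathbb E_i$ is expectation under $F_i$. The observation model of [1] is $F_0=\mathcal N(0,\sigma^2)$ and $F_1=\mathcal N(\mu,\sigma^2)$. The on-path likelihood ratios
$$L_t=L(y_t(v_t))$$
are i.i.d., nonconstant and independent of the path.

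Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may depend on $d$, $H$, the sensor and other fixed parameters, but not on $n$, $T$ or $G$.

### A. Two Performance Measures

**Definition 2** (Learning time). For a class $\mathbb G$ of graphs, $T^*(\mathbb G)$ is the least $T$ for which some estimator $\hat G(y_1,\dots,y_T)$ satisfies $\Pr(\hat G=G)\ge2/3$ for every $G\in\mathbb G$.

When $G$ is known, the Bayes filter $\pi_t(u)=\Pr(v_t=u\mid y_1,\dots,y_{t-1})$ is given by
$$\pi_1=\nu,\qquad \pi_{t+1}=\rho_tP,\qquad \rho_t(u)=\frac{\pi_t(u)L(y_t(u))}{\sum_x\pi_t(x)L(y_t(x))}. \tag{2}$$

**Definition 3** (Localization probability). For a node $u$, let
$$\kappa(u)=\mathbb E[\pi_{n+1}(u)\mid v_{n+1}=u]=\frac{\mathbb E[\pi_{n+1}(u)^2]}{\nu(u)}.$$
The average $\kappa=\sum_u\nu(u)\kappa(u)=\mathbb E\|\pi_{n+1}\|^2$ is the probability that a node sampled from $\pi_{n+1}$ equals $v_{n+1}$.

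By stationarity and the conditional Jensen inequality, $\mathbb E\|\pi_t\|^2$ is nondecreasing in $t$.

### B. The Learning Exponent

For $1<a\le2$, the Rényi divergence of the sensor is
$$D_a=\frac{\log\mathbb E_0L^a}{a-1},$$
and $D_1=\mathbb E_1\log L$. It is continuous and strictly increasing in $a$.

Set $\gamma=1$ if $D_1\ge\log d$, and $\gamma=2$ if $D_2\le\log d$. Otherwise let $\gamma\in(1,2)$ solve
$$D_\gamma=\log d .$$
We call the sensor *critical* if $D_1=\log d$ or $D_2=\log d$. For Gaussian noise $D_a=a\mu^2/(2\sigma^2)$, which gives the formula in the abstract.

**Theorem 1** (Minimax learning time). Fix $d\ge2$, $H\ge2$ and a sensor that is not critical. For all large $n$,
$$c\,n^\gamma\log n\le T^*\big(\mathbb G(n,d,H)\big)\le C\,n^\gamma\log n .$$
The upper bound is attained with error probability $O(1/n)$. For a critical sensor, $T^*(\mathbb G(n,d,H))=n^{\gamma+o(1)}$.

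The proof is completed in Section IV.

**Remark 1.** Once $T$ exceeds the upper bound, any localization algorithm can be run on $\hat G$ in place of $G$, using the same frames. Its expected Hamming error per time point changes by $O(1/n)$.

## III. Self-Certified Filtering for Graph Learning

Each candidate graph runs its own filter and uses it to bet on its own edges. A bet on an edge that the agent never uses is fair, whatever the filter does. Bets placed by the true filter on true edges are favorable.

Let
$$g=\mathbf 1\{L>1\}-F_0(L>1),\qquad \eta=\mathbb E_1g,\qquad \lambda=\eta^2/(4d).$$
Then $|g|\le1$, $\mathbb E_0g=0$ and $\eta>0$. Given the path and the frames before time $t$,
$$\mathbb E\big[g(y_t(u))\,g(y_{t+1}(v))\big]=\eta^2\,\mathbf 1\{v_t=u,\ v_{t+1}=v\}. \tag{3}$$

> **Algorithm 1: Self-Certified Filtering**
>
> **INPUT:** Frames $y_1,\dots,y_T$ and the degree bound $d$.
>
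> **FOR** each strongly connected graph $G'=(V,E')$ of out-degree at most $d$:
>
> - Compute the filter $\pi'_t$ of $G'$ by (2).
> - For $(u,v)\in E'$ and $j\in\{0,1\}$, compute
> $$Z^j_{uv}(G')=\prod_{t<T,\ t\equiv j\ (\mathrm{mod}\ 2)}\big(1+\lambda\,\pi'_t(u)\,g(y_t(u))\,g(y_{t+1}(v))\big).$$
> - Call $G'$ *self-certified* if $\max_jZ^j_{uv}(G')\ge n^{12d}$ for every $(u,v)\in E'$.
>
> **OUTPUT:** A self-certified graph with the most edges, or any graph if there is none.

**Remark 2.** One candidate is checked in polynomial time, but there are $e^{\Theta(n\log n)}$ candidates. We do not claim that the rates with $\gamma<2$ can be reached in polynomial time.

### A. An Upper Bound on the Learning Time

The evidence for an edge leaving $u$ grows like $\sum_t\pi_t(u)^2$. The next lemma bounds this sum from below.

**Lemma 1.** For every $A>0$ there is $C$ such that, for every strongly connected $G$, every node $u$ and every $T\ge C\,t_{\rm hit}\log n/\kappa(u)$,
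$$\Pr\Big(\sum_{t<T}\pi_t(u)^2<A\log n\Big)\le n^{-2}.$$

*Proof.* See Supplementary Section VI. ∎

**Theorem 2** (Localization implies learning). Let $G$ be strongly connected with out-degree at most $d$. If
$$T\ge \frac{C\,t_{\rm hit}\log n}{\min_u\kappa(u)},$$
then Algorithm 1 returns $G$ with probability $1-O(1/n)$.

*Proof.* We first show that $G$ is self-certified. Fix $(u,v)\in E$ and a parity $j$, and write the factor of $Z^j_{uv}(G)$ at time $t$ as $1+x_t$. Then $|x_t|\le\lambda\pi_t(u)\le1/2$. By (3),
$$\mathbb E[x_t\mid y_1,\dots,y_{t-1}]=\lambda\eta^2\pi_t(u)^2P(u,v)\ge4\lambda^2\pi_t(u)^2 .$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
$$\mathbb E[(1+x_t)^{-1}\mid y_1,\dots,y_{t-1}]\le e^{-2\lambda^2\pi_t(u)^2}.$$
Let $V^j_u$ be the sum of $\pi_t(u)^2$ over $t<T$ of parity $j$. The factor at time $t$ is determined by the frames before $t+2$, so iterating gives
$$\mathbb E\big[e^{2\lambda^2V_u^j}/Z^j_{uv}(G)\big]\le1 .$$
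By Markov's inequality, with probability $1-O(n^{-2})$ we have
$$\log Z^j_{uv}(G)\ge2\lambda^2V_u^j-3\log n$$
for all edges and both parities. By Lemma 1, with probability at least $1-1/n$, every node satisfies $V_u^0+V_u^1\ge(12d+3)\lambda^{-2}\log n$. On these two events $G$ is self-certified.

Next we exclude every $G'\ne G$ with $|E'|\ge|E|$. Such a graph has $k\ge1$ edges outside $E$ and omits at most $k$ edges of $E$. For each $k$ there are at most $n^{2k}(dn+1)^k\le n^{4k}$ such graphs.

Suppose $G'$ is self-certified. Then there are a parity $j$ and a set $J\subset E'\setminus E$ of at least $k/(2d)$ edges with distinct tails, each with $Z^j_{uv}(G')\ge n^{12d}$. Hence
$$\prod_{(u,v)\in J}Z^j_{uv}(G')\ge n^{6k}. \tag{4}$$

For fixed $G'$, $J$ and $j$, this product has mean one. To see this, condition on the path and the frames before $t$, and expand the product of the factors at time $t$. A nonempty $J'\subset J$ contributes a multiple of
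$$\prod_{(u,v)\in J'}g(y_t(u))\cdot\prod_{(u,v)\in J'}g(y_{t+1}(v)).$$
The two products are independent. Because the tails are distinct, the first has mean zero unless $J'$ is a single edge with tail $v_t$. That edge is not in $E$, so its head is not $v_{t+1}$, and the second product has mean zero.

Thus (4) has probability at most $n^{-6k}$. There are at most $2^{k+1}$ choices of $(J,j)$, so the total probability is at most $\sum_{k\ge1}2^{k+1}n^{-2k}=O(n^{-2})$. ∎

### B. A Lower Bound on the Localization Probability

At each step, the filter's mass on the agent is multiplied by roughly $L_t/d$ or more. Even when this product drifts downward, it occasionally climbs from $1/n$ to a constant. The next theorem makes this precise without any assumption on short cycles.

**Theorem 3** (Localization probability). Let $G$ be strongly connected with out-degree at most $d$ and $\min_u\nu(u)\ge1/(Hn)$. For all large $n$ and every node $u$:

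1. $\kappa(u)\ge1/(Hn)$.
2. If $0<\theta<1$ and $D_{1+\theta}\ge\log d$, then $\kappa(u)\ge c\,n^{-\theta}$.
3. If $D_1>\log d$, then $\kappa(u)\ge c$.

*Proof.* Part 1 follows from $\mathbb E[\pi_{n+1}(u)^2]\ge\nu(u)^2$.

For the other parts, let $R_t=1/\pi_t(v_t)$. Since $\pi_{t+1}(v_{t+1})\ge\rho_t(v_t)/d$, equation (2) gives
$$R_{t+1}\le d+\frac{d}{L_t}R_t\sum_{x\ne v_t}\pi_t(x)L(y_t(x)).$$
Let $\mathcal A_t$ be the $\sigma$-field generated by the whole path, all the variables $L_s$, and the frames before $t$. Given $\mathcal A_t$, the last sum has mean at most one. Therefore
$$\mathbb E[R_{t+1}\mid\mathcal A_t]\le d+(d/L_t)R_t. \tag{5}$$
Put $N=n+1$, and define the backward random walk $S_k=\sum_{i=1}^k\log(L_{N-i}/d)$, with $S_0=0$. Iterating (5) and applying Jensen's inequality gives, for $1\le k\le n$,
$$\mathbb E[\pi_N(v_N)\mid\mathcal A_{N-k}]\ge\Big(d\sum_{i<k}e^{-S_i}+e^{-S_k}R_{N-k}\Big)^{-1}. \tag{6}$$

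For part 3, the walk $S$ has positive drift. Take $k=n$ and use $R_1\le Hn$. By the strong law of large numbers, the right side of (6) exceeds a positive constant on an event of probability at least $1/2$ that depends only on $S$. Since $S$ is independent of the path, $\kappa(u)\ge c$.

For part 2, note that (5) stays true when $d$ is replaced by a larger real number. We may therefore assume $D_{1+\theta}=\log d$, which means $\mathbb E_1(L/d)^\theta=1$. Let $\tilde\Pr$ be the law under which each step of $S$ is tilted by $(L/d)^\theta$. The function $s\mapsto\log\mathbb E_1(L/d)^s$ is strictly convex and vanishes at $0$ and $\theta$, so the tilted steps have positive mean. They have finite variance because $\mathbb E_0L^3<\infty$.

Let $\tau$ be the first $k$ with $S_k>\log n$, and consider the event
$$\Phi=\Big\{\tau\le n,\quad S_\tau\le\log n+C_0,\quad\sum_{i<\tau}e^{-S_i}\le C_0\Big\}.$$
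Lorden's inequality [21] says that a random walk with steps $X$ of positive mean overshoots any nonnegative level by at most $\mathbb EX^2/\mathbb EX$ in expectation. Together with the strong law, it gives $\tilde\Pr(\Phi)\ge1/2$ for a suitable constant $C_0$. Undoing the tilt,
$$\Pr(\Phi)=\tilde{\mathbb E}[e^{-\theta S_\tau};\Phi]\ge\tfrac12e^{-\theta C_0}n^{-\theta}.$$

We also need the climb to start from a mass of order $1/n$. For $s=N-k$, conditioning on the frames before $s$ gives
$$\Pr(R_s>2Hn,\ v_N=u)=\mathbb E\sum_x\pi_s(x)\mathbf 1\Big\{\pi_s(x)<\frac1{2Hn}\Big\}P^k(x,u)\le\sum_x\frac{\nu(x)}2P^k(x,u)=\frac{\nu(u)}2 .$$
So the event $\{R_{N-k}\le2Hn,\ v_N=u\}$ has probability at least $\nu(u)/2$. It is independent of $\Phi\cap\{\tau=k\}$, which depends only on $L_{N-k},\dots,L_{N-1}$.

The intersection of these two events belongs to $\mathcal A_{N-k}$. On it, the right side of (6) is at least $(dC_0+2H)^{-1}$. Summing over $k$,
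$$\nu(u)\kappa(u)=\mathbb E[\pi_N(v_N);\,v_N=u]\ge\frac{\nu(u)\Pr(\Phi)}{2(dC_0+2H)}.\qquad∎$$

### C. A Converse

Let $K_T(G)$ be the Kullback–Leibler divergence of the law of $(y_1,\dots,y_T)$ from the pure-noise law $F_0^{\otimes nT}$. Put $\chi=\mathbb E_0(L-1)^2$.

**Lemma 2.** For every strongly connected $G$:

(a) $\ \frac{\eta^2}2\sum_{t\le T}\mathbb E\|\pi_t\|^2\le K_T(G)\le\chi\sum_{t\le T}\mathbb E\|\pi_t\|^2$.

(b) $\ K_T(G)\le(T+n)\big(\chi\kappa+\frac{\log n}n\big)$.

*Proof.* Given the earlier frames, $y_t$ has density $\sum_u\pi_t(u)L(y_t(u))$ relative to pure noise. Its divergence is at most its chi-square divergence, which equals $\chi\|\pi_t\|^2$.

For the lower bound, let $f=\eta\sum_u\pi_t(u)g(y_t(u))$. Its conditional mean is $\eta^2\|\pi_t\|^2$. Under pure noise, Hoeffding's lemma gives $\log\mathbb Ee^f\le\eta^2\|\pi_t\|^2/2$. By the Donsker–Varadhan formula, the divergence is at least the difference of these two quantities. The chain rule now proves (a).

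For (b), split time into $\lceil T/n\rceil$ blocks of $n$ frames and apply the chain rule. By convexity and the Markov property, the contribution of a block can only increase if we condition on the agent's first position in the block instead of the earlier frames. It then equals $K_n(G)+I(v_1;y_1,\dots,y_n)$. By (a) and the monotonicity of $\mathbb E\|\pi_t\|^2$, this is at most $\chi n\kappa+\log n$. ∎

**Theorem 4** (Converse). Let $G$ be strongly connected with in-degree and out-degree at most $d$, and relabel its nodes by a uniformly random permutation $\Pi$. Fix $\delta\in(0,1]$, and let $\hat E$ be any set of at most $dn$ ordered pairs computed from $T$ frames. For all large $n$,
$$\Pr(\hat E\text{ contains at least }\delta n\text{ non-loop edges of the relabeled graph})\le\frac{5d\,(K_T(G)+1)}{\delta\,n\log n}.$$

*Proof.* Any $\delta n$ non-loop edges include $k=\lceil\delta n/(4d)\rceil$ edges with pairwise disjoint endpoints. The graph $G$ has at most $2^{dn}$ such sets of $k$ edges. For a fixed $\hat E$, the permutation maps a given one into $\hat E$ with probability at most
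$$\frac{(dn)^k}{n(n-1)\cdots(n-2k+1)}\le\Big(\frac{de^2}n\Big)^k .$$
So an estimator independent of $\Pi$ succeeds with probability at most $p_0=\exp(-\delta n\log n/(5d))$ for large $n$.

By data processing, an estimator that sees the frames succeeds with probability at most
$$\frac{I(\Pi;y_1,\dots,y_T)+\log2}{\log(1/p_0)}.$$
The mutual information is at most the average divergence from any fixed law. Taking the pure-noise law, which is invariant under relabeling, bounds it by $K_T(G)$. ∎

A strongly connected graph has at least $n$ non-loop edges. Hence exact recovery of the relabeled graph with probability $2/3$ requires
$$K_T(G)\ge c\,n\log n. \tag{7}$$

**Corollary 1** (Learning time of a given graph). Let $G\in\mathbb G(n,d,H)$ be vertex-transitive, directed or undirected, and let $[G]$ be the class of its relabelings. For all large $n$,
$$c\min\Big\{\frac{n\log n}\kappa,\ n^2\Big\}\le T^*([G])\le C\,\frac{n\log n}\kappa .$$

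*Proof.* By symmetry, in-degrees equal out-degrees and $\kappa(u)=\kappa$ for all $u$. The upper bound is Theorem 2. The lower bound follows from (7) and Lemma 2(b). ∎

**Remark 3.** Algorithm 1 does not use the isomorphism type of $G$. For the graphs of Corollary 1 with $\kappa\ge(\log n)/n$, knowing that type saves at most a constant factor.

## IV. A Case Study on de Bruijn Graphs

Theorem 3 used only the mass that travels along the true path. We expect it to be tight on graphs where two walks rarely meet again after they separate.

### A. Analysis of the Information Rate

**Lemma 3.** Fix $a>0$ and $b\in[0,1]$, and let $G$ have the uniform stationary law. Suppose that for every $j\ge1$, two independent walks started at any common node first meet again after exactly $j$ steps with probability at most $1/n+ab^{j-1}$, where $0^0=1$. Let $M=aL_1+b$.

1. If $0<\theta<1$ and $\mathbb EM^\theta\le1$, then $K_T(G)\le C\,Tn^{-\theta}$.
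2. If $\mathbb EM<1$, then $K_T(G)\le C\,T/n$.

*Proof.* See Supplementary Section VII. ∎

For $n\ge d$, the generalized de Bruijn graph $G_n$ [22] has node set $\mathbb Z/n\mathbb Z$ and edges $u\to du+i$ for $0\le i<d$. All in-degrees and out-degrees equal $d$, so $\nu$ is uniform.

The paths of $j$ steps from $x$ are indexed by $0\le i<d^j$, and path $i$ ends at $d^jx+i$. The number of them that end at a given node is $\lfloor d^j/n\rfloor$ or $\lceil d^j/n\rceil$. This has two consequences.

First, for an irreducible aperiodic chain, the mean time from $x$ to $z\ne x$ is [23, Ch. 2]
$$\frac1{\nu(z)}\sum_{j\ge0}\big(P^j(z,z)-P^j(x,z)\big). \tag{8}$$
Here this is at most $n\sum_jd^{-j}\le2n$. Mean return times equal $n$, so $G_n\in\mathbb G(n,d,2)$.

Second, two walks from $x$ meet after one step with probability $1/d$. A first meeting after $j\ge2$ steps needs two different paths with the same endpoint. This has probability at most $(\lceil d^j/n\rceil-1)/d^j\le1/n$. So Lemma 3 applies with $a=1/d$ and $b=0$, and
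$$\mathbb EM^\theta=\exp\big(\theta(D_{1+\theta}-\log d)\big).$$

For a sensor that is not critical, we conclude that
$$K_T(G_n)\le C\,Tn^{1-\gamma}. \tag{9}$$
This follows from Lemma 2(a) if $\gamma=1$, from part 1 of Lemma 3 with $\theta=\gamma-1$ if $1<\gamma<2$, and from part 2 if $\gamma=2$.

### B. Analysis of the Learning Time

*Proof of Theorem 1.* Suppose the sensor is not critical. By (1) and Theorem 3, every $G\in\mathbb G(n,d,H)$ has $\min_u\kappa(u)\ge c\,n^{1-\gamma}$. Theorem 2 gives the upper bound. The class contains all relabelings of $G_n$, so (7) and (9) give the lower bound.

If $D_1=\log d$, part 2 of Theorem 3 applies for every $\theta\in(0,1)$, and the lower bound $c\,n\log n$ still holds. If $D_2=\log d$, part 1 of Lemma 3 applies for every $\theta\in(0,1)$, and the upper bound $Cn^2\log n$ still holds. In both cases $T^*=n^{\gamma+o(1)}$. ∎

Theorem 4 and (9) also rule out partial recovery for a sensor that is not critical. If $T=o(n^\gamma\log n)$, any list of $dn$ pairs contains, in probability, only $o(n)$ non-loop edges of the randomly relabeled $G_n$.

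**Corollary 2** (Learning without localization). Suppose the sensor is not critical and $\gamma>1$. Even when $G_n$ is known, every estimator of the destination $v_T$ from $y_1,\dots,y_T$ is correct with probability at most $Cn^{(1-\gamma)/2}$, for every $T$.

*Proof.* By monotonicity, Lemma 2(a) and (9),
$$\tfrac{\eta^2}{2}\,t\,\mathbb E\|\pi_t\|^2\le K_{2t}(G_n)\le Ctn^{1-\gamma}$$
for every $t$. The best success probability is $\mathbb E\max_u\rho_T(u)\le(\mathbb E\|\rho_T\|^2)^{1/2}$. Finally,
$$\|\pi_{T+1}\|^2\ge\sum_{u,v}\rho_T(u)^2P(u,v)^2=\|\rho_T\|^2/d.\qquad∎$$

## V. A Case Study on Worst-Case Paths and Undirected Graphs

We now let the path be an arbitrary fixed sequence with $(v_t,v_{t+1})\in E$, as in [1], and drop the assumptions on connectivity and hitting times. Edges that the agent avoids cannot be learned. The goal is therefore a set $\hat E$ of at most $dn$ pairs that contains almost all of the steps $(v_t,v_{t+1})$, counted with multiplicity.

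**Theorem 5** (Worst-case paths). Fix $r>0$ and $\varepsilon>0$. Let the noise be Gaussian with $\mu^2/\sigma^2=2r\log d$, so that $\gamma=\min\{2,\max\{1,1/r\}\}$. There is $d_0(r,\varepsilon)$ such that the following hold for each fixed $d\ge d_0$ as $n\to\infty$.

1. If $T\ge n^{\gamma+\varepsilon}$, some estimator $\hat E$ contains all but $o(T)$ steps with probability $1-o(1)$. This holds uniformly over all graphs with in-degree and out-degree at most $d$, and all paths on them.
2. If $n\le T\le n^{\gamma-\varepsilon}$ and $dn$ is even, there is a distribution on undirected $d$-regular graphs and paths under which every estimator $\hat E$ contains only $o(T)$ steps, in probability.

*Proof of part 1.* Rescale so that $\sigma=1$.

Suppose first that $r\le1/2$. Apply Hoeffding's inequality to each parity of $t$. By (3), with probability $1-o(1)$, every sum $\sum_tg(y_t(u))g(y_{t+1}(v))$ is within $C\sqrt{T\log n}$ of $\eta^2$ times the number of steps along $(u,v)$. Keep the pairs whose sum exceeds $C\sqrt{T\log n}$. They are all edges, and they miss $O(n\sqrt{T\log n})=o(T)$ steps.

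If $r\ge1$, adding independent noise lowers $r$ to a value just below one. It therefore remains to treat $1/2<r<1$.

Call a node *lit* at time $t$ if its reading is at least $\mu/r$, and let $\alpha_i$ be the probability of this under $F_i$. Gaussian tail estimates give, as $d\to\infty$,
$$\alpha_0=d^{-1/r+o(1)},\qquad\alpha_1=d^{-(1-r)^2/r+o(1)},\qquad\zeta:=d\alpha_0/\alpha_1=d^{-(1-r)+o(1)}.$$
Set $\ell=\lceil\log n/\log(1/\zeta)\rceil$ and $p=\alpha_1^\ell$. For large $d$, and then large $n$,
$$\zeta<1,\qquad d\alpha_0\le\tfrac14,\qquad n(d\alpha_0)^\ell\le p\le\tfrac16,\qquad 2^{-\ell}p\ge n^{1-\gamma-\varepsilon/2}. \tag{10}$$

Let $G_1=(V,E_1)$ and $G_2=(V,E_2)$ be any graphs with in-degree and out-degree at most $d$. For $\ell<t<T$, consider the paths of $G_1$ that are lit at all of the times $t-\ell,\dots,t-1$. If such paths exist and all end at one node $w$, put
$$\xi_t=\sum_{u:(w,u)\in E_1}\ \sum_{v:(u,v)\in E_1\setminus E_2}g(y_t(u))\,g(y_{t+1}(v)).$$
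Otherwise put $\xi_t=0$. Let $X(G_1,G_2)=\sum_t\xi_t$. The estimator is the edge set of a graph $\hat G$ that minimizes $\max_{G_1}X(G_1,\hat G)$.

*Concentration.* At most $d^{\ell-|A|}$ paths of $G_1$ agree with the true path on exactly a given nonempty set $A$ of these $\ell$ times. The expected number of them that are lit is at most $\alpha_1^{|A|}(d\alpha_0)^{\ell-|A|}\le p$. For empty $A$, the same bound follows from (10). Hence $\Pr(\xi_t\ne0)\le2^\ell p$.

Also $|\xi_t|\le d^2$, and the $\xi_t$ in one residue class modulo $\ell+2$ are independent. With $x=pT/\log n$, Bernstein's inequality in each class gives
$$\Pr(|X-\mathbb EX|>x)\le2(\ell+2)\exp\Big(-\frac{c\,pT}{2^\ell\ell^2\log^2n}\Big)\le\exp(-n^{1+\varepsilon/4}).$$
There are at most $(n+1)^{2dn}$ pairs $(G_1,G_2)$. So with probability $1-o(1)$, $|X-\mathbb EX|\le x$ for all of them.

*Means.* Let $G$ be the true graph. By (3), $\mathbb E\xi_t\ge0$ always, and $\mathbb EX(G_1,G)=0$ for every $G_1$.

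Now take $G_1=G$. The true path is lit throughout the window with probability $p$. A lit path with another endpoint either avoids the true path, or leaves it for its last $i\ge1$ nodes. The existence of such a lit off-path piece depends only on off-path readings. Its probability is at most $p+\sum_{i\ge1}(d\alpha_0)^i\le1/2$. Consequently,
$$\mathbb EX(G,G_2)\ge\tfrac12\eta^2p\cdot\#\{\ell<t<T:(v_t,v_{t+1})\notin E_2\}.$$

On the concentration event, $\max_{G_1}X(G_1,G)\le x$, and hence $X(G,\hat G)\le x$. The right side of the last display at $G_2=\hat G$ is then at most $2x$. So $\hat G$ misses at most $\ell+4x/(\eta^2p)=o(T)$ steps.

*Proof of part 2.* Friedman's theorem [24] states that, for fixed $d\ge3$, all nontrivial adjacency eigenvalues of a random simple $d$-regular graph have absolute value at most $2\sqrt{d-1}+o(1)$, with probability tending to one. So we may fix a simple $d$-regular graph $G$ whose transition matrix has all nontrivial eigenvalues at most $3/\sqrt d$ in absolute value. Relabel it at random, and let the path be its stationary random walk.

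Two walks from a node $z$ coincide after $j$ steps with probability $P^{2j}(z,z)\le1/n+(9/d)^j$. So Lemma 3 applies with $a=b=9/d$.

We may assume $\gamma-\varepsilon\ge1$, since otherwise the range of $T$ is empty. Put $\theta=\gamma-1-\varepsilon/2$. Then $0<\theta<1$ and $r(1+\theta)<1$. For large $d$,
$$\mathbb EM^\theta\le(9/d)^\theta\big(d^{r\theta(1+\theta)}+1\big)\le1 .$$
Thus $K_T(G)=O(n^{1-\varepsilon/2})$. By Theorem 4, $\hat E$ contains $o(n)$ true edges in probability.

Let $N_u$ be the number of visits to $u$. By (8), $t_{\rm hit}=O(n)$. The Markov property and (11) below give
$$\mathbb E\sum_uN_u^2\le2T(T+t_{\rm hit})/n=O(T^2/n).$$
By the Cauchy–Schwarz inequality, the number of steps in $\hat E$ is at most $(|\hat E\cap E|\sum_uN_u^2)^{1/2}$, which is $o(T)$ in probability. ∎

**Remark 4.** Theorem 1 gives the exact exponent for every $d\ge2$, but its hardest graphs are directed. For undirected graphs or worst-case paths at a fixed small degree, we have not determined the exact exponent.

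## VI. Supplementary: Proof of Lemma 1

We begin with a standard estimate on visits. Fix a node $z$, and let $h(x)$ be the mean time to reach $z$ from $x$, with $h(z)=0$. Then $0\le h\le t_{\rm hit}$ and
$$(Ph)(x)=h(x)-1+\mathbf 1\{x=z\}/\nu(z).$$
Summing along the walk shows that, for every initial law and every $B\ge1$,
$$\Big|\sum_{t=1}^B\Pr(v_t=z)-B\nu(z)\Big|\le t_{\rm hit}\,\nu(z). \tag{11}$$

Fix $u$, and put
$$B=\lceil2t_{\rm hit}/\kappa(u)\rceil,\qquad m=B\nu(u)\kappa(u).$$
Then $B\ge2t_{\rm hit}$, and (1) gives $m\ge2t_{\rm hit}\nu(u)\ge2$.

Let $v_1$ have an arbitrary law, and let $\pi_t$ be the Bayes filter for that law. Write $V_t=\sum_{s\le t}\pi_s(u)^2$. We claim that
$$\Pr(V_{n+B}>10^{-6})\ge1/80. \tag{12}$$

For $n<t\le n+B$, start the recursion (2) from $\nu$ at time $t-n$, run it on the frames $y_{t-n},\dots,y_{t-1}$, and let $w_t$ be its final value at $u$. Put
$$\xi_t=w_t\mathbf 1\{v_t=u\},\qquad X=\sum_t\xi_t .$$
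If $v_{t-n}$ had law $\nu$, both $\xi_t$ and $w_t^2$ would have mean $\nu(u)\kappa(u)$. Both are nonnegative, so conditioning on $v_{t-n}$ and using (11) gives
$$m/2\le\mathbb EX\le3m/2,\qquad\mathbb E\sum_tw_t^2\le3m/2 .$$

To bound $\mathbb EX^2$, condition on the path up to time $t$ and the frames before $t$. This determines $\xi_t$.

- The terms $\xi_s$ with $t\le s<t+n$ add up to at most the number of visits to $u$ in that interval. By (11) and (1), their conditional mean is at most $(n+t_{\rm hit})\nu(u)\le m$.
- The terms with $s\ge t+n$ use only frames from time $t$ on. By (11), their conditional mean is at most $3m/2$.

Hence $\mathbb EX^2\le2(m+3m/2)\,\mathbb EX=5m\,\mathbb EX$. The Paley–Zygmund inequality gives
$$\Pr(X\ge m/4)\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge\frac1{40}.$$

Now let $X'=\sum_t\xi_t\mathbf 1\{V_t\le10^{-6}\}$. Both $w_t$ and $V_t$ are functions of the frames before $t$. Conditioning on those frames and applying the Cauchy–Schwarz inequality,
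$$\mathbb EX'=\mathbb E\sum_tw_t\pi_t(u)\mathbf 1\{V_t\le10^{-6}\}\le10^{-3}\sqrt{3m/2}.$$
Since $m\ge2$, Markov's inequality gives $\Pr(X'\ge m/4)\le1/80$. We have $X=X'$ whenever $V_{n+B}\le10^{-6}$, so (12) follows.

Finally, split time into blocks of $n+B\le4t_{\rm hit}/\kappa(u)$ frames. Given the frames before a block, the process in the block is of the kind just analyzed, with the current filter as its initial law. By (12), each block adds at least $10^{-6}$ to $\sum_t\pi_t(u)^2$ with conditional probability at least $1/80$. The number of such blocks therefore dominates a binomial random variable. By the Chernoff bound, a sufficiently large multiple of $\log n$ blocks yields a total of at least $A\log n$ with probability at least $1-n^{-2}$. ∎

## VII. Supplementary: Proof of Lemma 3

Let $(v'_t)$ be an independent copy of the stationary walk. The likelihood ratio of the frames relative to pure noise is
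$$\Lambda=\mathbb E_{v'}\prod_{t\le T}L(y_t(v'_t)).$$
Condition on $L_1,\dots,L_T$, and apply Jensen's inequality to the true path and the off-path readings. Off-path factors have mean one, so
$$K_T(G)=\mathbb E\log\Lambda\le\mathbb E\log\sum_{S\subset\{1,\dots,T\}}\Pr\big(\{t\le T:v_t=v'_t\}=S\big)\prod_{t\in S}L_t. \tag{13}$$
For $S=\{t_1<\dots<t_k\}$, the Markov property bounds this probability by
$$\frac1n\prod_{i=2}^k\Big(\frac1n+ab^{\,t_i-t_{i-1}-1}\Big).$$
For empty $S$ we bound it by one.

Insert these bounds in (13), and let $A_t$ be the total contribution of the sets with largest element $t$. Put
$$U_t=1+\sum_{s\le t}A_s,\qquad B_t=\sum_{s\le t}b^{t-s}A_s,$$
with $U_0=1$ and $B_0=0$. Then $K_T(G)\le\mathbb E\log U_T$, and
$$A_t=L_t\big(U_{t-1}/n+aB_{t-1}\big),\qquad B_t=A_t+bB_{t-1}.$$

Let $\beta_t=B_t/U_t$, which lies in $[0,1]$. Since $\log(1+x)\le x$,
$$\log(U_t/U_{t-1})\le L_t(1/n+a\beta_{t-1}).$$
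The variable $L_t$ is independent of $\beta_{t-1}$ and has mean $1+\chi$. Therefore
$$K_T(G)\le(1+\chi)\,T\Big(\frac1n+a\sup_t\mathbb E\beta_t\Big). \tag{14}$$

Write $M_t=aL_t+b$. Because $U_t\ge U_{t-1}$ and $L_t\le M_t/a$,
$$\beta_t\le L_t/n+M_t\beta_{t-1}\le M_t\Big(\frac1{an}+\beta_{t-1}\Big).$$
Let $W_j$ be a random walk from zero whose steps are distributed as $\log M$. Iterating the last inequality and using $\beta_t\le1$ gives
$$\mathbb E\beta_t\le\sum_{j\ge1}\mathbb E\min\Big\{1,\frac{e^{W_j}}{an}\Big\}. \tag{15}$$
If $\mathbb EM<1$, this is at most $(an)^{-1}\sum_j(\mathbb EM)^j\le C/n$. With (14), this proves part 2.

For part 1, $e^{\theta W_j}$ is a nonnegative supermartingale. So for each integer $k$, the walk ever enters $[k,k+1)$ with probability at most $\min\{1,e^{-\theta k}\}$. After entering, its expected number of visits to that interval is at most
$$\sum_{j\ge0}\Pr(W_j>-1)\le e^{\theta/2}\sum_{j\ge0}(\mathbb EM^{\theta/2})^j .$$
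This sum is finite because $M$ is nonconstant, so that $\mathbb EM^{\theta/2}<(\mathbb EM^\theta)^{1/2}\le1$. Grouping the terms of (15) by interval and using $0<\theta<1$,
$$\mathbb E\beta_t\le C\sum_{k\in\mathbb Z}\min\Big\{1,\frac{e^{k+1}}{an}\Big\}\min\{1,e^{-\theta k}\}\le Cn^{-\theta}.$$
Substituting in (14) proves part 1. ∎
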